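# Decomposing and Compressing a Random Mixture of Many Stationary Processes with Shared Events

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence is produced by choosing, independently at each step, one of $k$ independent stationary processes and writing down its next event. We study such mixtures when the processes share their events. We assume that every event has frequency at least a fixed $p>0$ and that every process is chosen with probability at most a small $\varepsilon$. No ergodicity, mixing or Markov property is assumed. Put $\Delta=\varepsilon^{5/4}\log^{3/2}(1/\varepsilon)$.

We prove that the entropy rate is given, up to $O_p(\Delta)$, by an explicit formula in the pair correlations. We also prove that the sequence retains only $O_p(\Delta)$ nats per event about its subsequences, so they cannot be recovered if their average entropy rate is larger. The exponent $5/4$ is optimal in both results. In particular, we construct $k$ binary processes with average entropy rate of order $k^{-5/4}$ whose subsequences can be recovered up to any prescribed fraction of edits. Finally, a polynomial-time compressor comes asymptotically within $O_p(\Delta)$ per event of an ideal compressor that knows all subsequences in advance.

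**General Terms:** Theory, Algorithms

**Keywords:** Sequence decomposition, interleaving, overlapping alphabets, entropy rate, data compression

## 1. INTRODUCTION

An event log often merges the output of many users or devices without recording which of them produced which event. Lam, Kiseleva, Pechenizkiy and Calders [1] model such a log as a random mixture of independent stationary processes $\mathfrak P_i$, chosen with probabilities $\alpha_i$, and they decompose it by compression. Their asymptotic analysis rests on the identity

$$H(\mathfrak P)=H(\alpha_1,\dots,\alpha_k)+\sum_i\alpha_iH(\mathfrak P_i).\tag{1}$$

The identity requires the processes to have disjoint sets of events, and they leave shared events for future work. Sharing is unavoidable once the processes outnumber the event types, as when many visitors browse a site with a few page categories.

To see what changes, consider two processes over $\{a,b\}$:

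$$x=\cdots abababab\cdots\ \text{ with a random phase},$$

$$x'(n)=a\iff (\phi+n\psi)\bmod 1<\tfrac12,\qquad \phi,\psi\ \text{ independent and uniform on }[0,1).$$

Both have entropy rate zero. If we mix $k$ independent copies of either one on disjoint alphabets, at equal rates, (1) gives the same description length in both cases. On a common alphabet they behave differently. The mixture of copies of $x$ can be compressed by about $1/(2k)$ nats per event. The mixture of copies of $x'$ can be compressed by only $o(1/k)$. We will see that this follows from the pairwise independence of the letters of $x'$ alone, however strong their other dependencies are.

This raises two questions. What replaces (1) when many processes share their events? And when can the sequence still be decomposed into its subsequences?

We answer them for arbitrary stationary processes, under the assumptions that each event has frequency at least a fixed $p$ and that all $\alpha_i\le\varepsilon$ with $\varepsilon$ small. An elementary argument bounds both the compression gain and the information about the subsequences by $O(\varepsilon)$ per event. Our results describe what happens at and below that scale.

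- **Description length (Theorem 2).** Up to $O(\Delta)$, the compression gain is given by the Kolmogorov–Szegő formula of a Gaussian process with the same pair correlations.
- **Decomposition (Theorem 3).** The sequence contains only $O(\Delta)$ nats per event about the subsequences. No algorithm can recover subsequences of larger average entropy rate, even if it knows the laws of all processes.
- **Compression (Theorem 4).** Online linear regression captures the whole gain up to $O(\Delta)$, with a finite-length guarantee that is uniform over all such mixtures.
- **Sharpness (Theorems 5 and 6).** The bounds in Theorems 2 and 3 are optimal up to the logarithmic factor, already for a binary alphabet.

Thus, for $k$ binary processes with equal rates and uniform letters, the largest average entropy rate at which decomposition is possible, in the sense of Definition 2, is $k^{-5/4+o(1)}$.

## 2. RELATED WORKS

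Mannila and Rusakov [2] decompose an event sequence by testing pairs of events for dependency. Lam et al. [1] replace these tests by compression, which can detect dependencies of any order. Theorem 2 connects the two approaches: in our regime, the compression gain is a function of lagged pair frequencies up to $o(\varepsilon)$.

Batu, Guha and Kannan [3] study the inference of interleaved Markov chains. Seroussi, Szpankowski and Weinberger [4] prove uniqueness and consistency results for finite-memory processes on disjoint alphabets. These works concern identification of the model. We ask instead about its entropy rate and about the realized subsequences, with no memory assumption.

The closest information-theoretic results concern other ways of losing the origin of a symbol. Lapidoth and Shamai [5] show that the total throughput of the Poisson multiple-access channel is bounded in the number of users. This is the analogue of the elementary $O(\varepsilon)$ bound. Permutation channels [6, 7] erase the order of the symbols completely, whereas our mixture keeps the order within each process. Han and Niles-Weed [8] prove that randomly permuted independent observations are approximately independent. Our Lemma 4 is similar in spirit, but it handles ordered tuples and is proved differently.

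The near-linearity of conditional expectations given a sum underlies the entropic central limit theorem of Johnson and Barron [9]. Near-optimality of limiting filters is also a classical theme of diffusion approximation [10]. Here we need a bound that holds for an infinite past and uniformly over all stationary laws. To our knowledge, neither such a bound nor the exponent $5/4$ was known.

Several tools are borrowed. These are the innovations method [11], Hoeffding's decomposition [12], the Mecke and Clark–Ocone formulas [13], and the idea of viewing a Poisson integral as a displacement of jump times [14]. The algorithm uses the forecaster of Vovk and of Azoury and Warmuth [15]. The construction in Section 7 combines sigma-delta modulation with frequency division, both classical.

## 3. PROBLEM DEFINITION

Let $\Sigma$ be an alphabet of $q\ge2$ events, also called letters. For $i=1,\dots,k$, let $X_i=(x_i(n))_{n\in\mathbb Z}$ be generated by a stationary process $\mathfrak P_i$ over $\Sigma$ with letter distribution $P_i$. The $X_i$ are independent, and $X=(X_1,\dots,X_k)$.

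The identifiers $W_1,W_2,\dots$ are i.i.d. and independent of $X$, with $\Pr(W_t=i)=\alpha_i>0$. When $i$ is chosen for the $n$-th time, $x_i(n)$ is written. The result $S_1S_2\cdots$ is a stationary process $\mathfrak P$ with letter distribution $P=\sum_i\alpha_iP_i$. We write $S^n=S_1\cdots S_n$.

**DEFINITION 1 (MIXTURE).** *$\mathfrak P$ is a $(p,\varepsilon)$-mixture if $P(a)\ge p$ for all $a\in\Sigma$ and $\alpha_i\le\varepsilon$ for all $i$.*

Logarithms are natural. In Sections 4–6, $\mathfrak P$ is a $(p,\varepsilon)$-mixture with $\varepsilon\le\varepsilon_0(p)$, a sufficiently small constant. There, the positive constants $C,c$ and those in $O(\cdot)$ depend only on $p$. Note that $q\le1/p$.

**DEFINITION 2 (SEPARABILITY).** *The average entropy rate and the retained information are*

$$\bar H=\sum_i\alpha_iH(\mathfrak P_i),\qquad \iota=\limsup_{n\to\infty}\frac1nI(X;S^n).$$

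*The mixture is separable if $\iota\ge\bar H/2$.*

For disjoint alphabets, (1) gives $\iota=\bar H$. In general, separability is a weak necessary condition for decomposition. Suppose that the first $\lfloor\alpha_in\rfloor$ letters of every $X_i$ can be estimated from $S^n$ with $o(n)$ expected insertions, deletions and substitutions. Listing the edits takes $o(n)$ nats, so $\iota\ge\bar H$.

To describe pair correlations, choose $\xi:\Sigma\to\mathbb R^{q-1}$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2(P)$. Put

$$y_t=\xi(S_t),\qquad R_i(m)=\operatorname{Cov}\big(\xi(x_i(m)),\xi(x_i(0))\big).$$

Then $y_t$ has mean zero and covariance $I$. Conditioning on the identifiers gives, for $t\ge1$,

$$E[y_{s+t}y_s^\top]=\sum_i\sum_{m=1}^t\binom{t-1}{m-1}\alpha_i^{m+1}(1-\alpha_i)^{t-m}R_i(m).$$

By Abel summation, the absolutely continuous part of the spectrum of $(y_t)$ has density

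$$f(\theta)=I+\sum_i\alpha_i\sum_{m\ge1}\big(R_i(m)w_i^m+R_i(m)^\top\bar w_i^{\,m}\big),\qquad w_i=\frac{\alpha_ie^{\mathrm i\theta}}{1-(1-\alpha_i)e^{\mathrm i\theta}},\tag{2}$$

with respect to $d\theta/2\pi$. The series converges for $0<|\theta|\le\pi$, since then $|w_i|<1$.

## 4. SEQUENCE COMPRESSION

We compare two ideal encodings of $S^n$. The ordinary encoding has expected length $H(S^n)$. In the *informed encoding*, both encoder and decoder know $X$, and the expected length is $H(S^n\mid X)$. The difference is $I(X;S^n)$.

Both lengths reduce to prediction problems. Let

$$U_t=E[y_t\mid X,W_1,\dots,W_{t-1}]=\sum_i\alpha_i\,\xi(\text{next unused letter of }X_i).$$

By stationarity, the next unused letters are independent with distributions $P_i$. Since $EU_t=0$ and $\sum_i\alpha_i^2\le\varepsilon$,

$$E|U_t|^j\le C\varepsilon^{j/2}\qquad(j=2,3,4).\tag{3}$$

**LEMMA 1.** *If $\mathcal A\subset\sigma(X,W_1,\dots,W_{t-1})$ and $m=E[y_t\mid\mathcal A]$, then*

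$$H(S_t\mid\mathcal A)=H(P)-\tfrac12E|m|^2+O(\varepsilon^{3/2}).$$

PROOF. The conditional probability of the letter $a$ is $P(a)(1+m\cdot\xi(a))$. Hence

$$H(P)-H(S_t\mid\mathcal A)=E\sum_aP(a)\,\varphi(m\cdot\xi(a)),$$

where $\varphi(s)=(1+s)\log(1+s)-s=s^2/2+O(|s|^3)$. Since $m=E[U_t\mid\mathcal A]$, the claim follows from (3). □

## 5. DESCRIPTION LENGTH AND DECOMPOSITION WITH SHARED EVENTS

This section shows that an arbitrary predictor that knows $X$ is hardly better than a linear predictor that does not. Subsection 5.1 shows that knowing $X$ is of little use to a linear predictor. Subsections 5.2 and 5.3 show that, when $X$ is known, nonlinearity is of little use. Subsection 5.4 derives the two main consequences.

### 5.1 Analysis under linear prediction

Put

$$K=1/\varepsilon,\qquad\lambda_i=K\alpha_i\le1,\qquad T=\lceil\sqrt K\rceil,\qquad\Lambda=\log^{3/2}K.$$

Give process $i$ an independent Poisson clock $n_i(t)$ of rate $\lambda_i$ on $(0,\infty)$. Its $n$-th tick carries the letter $x_i(n)$. Let $N$ be the set of all pairs (time, letter), without identifiers. Let $\mathcal F_t$ be generated by $X$ and the clocks up to time $t$. Let $\mathcal G\subset\mathcal F_T$ be generated by $X$ and the part of $N$ in $(0,T]$. The quantity to be predicted is

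$$u(t)=\sum_i\lambda_i\,\xi\big(x_i(n_i(t)+1)\big),\qquad Eu(t)=0,\quad E|u(t)|^2\le CK.$$

For $h\in L^2((0,\infty)\times\Sigma)$ of bounded support, let $N_i(h)$ be the sum of $h(\text{time},\text{letter})$ over the ticks of $i$, and let $N(h)=\sum_iN_i(h)$. Let $\mathcal L_t$ consist of the kernels supported in $(0,t]$. Kernels may be vector valued. For a random variable $Y$, write $\widetilde Y=Y-E[Y\mid X]$ and $Y^\circ=Y-EY$.

For $m\ge0$, call $b_m=(m/4,(m+1)/4]$ a *bin* and $\Gamma_m=b_m\cup b_{m+1}$ a *cell*. Cells whose indices have the same parity are disjoint.

**LEMMA 2.** *For $h\in\mathcal L_t$,*

$$cK(1+t)^{-2}\|h\|^2\le E|\widetilde N(h)|^2\le E|N^\circ(h)|^2\le CK(1+t)\|h\|^2.$$

PROOF. We may take $h$ scalar. The upper bound follows from independence and $EN_i(h)^2\le\lambda_i(1+t)\|h\|^2$.

For the lower bound, fix a parity. Condition on $X$, on the tick counts of every process in the cells of that parity, and on all ticks outside these cells. Different processes and cells then contribute independently. If process $i$ has a single tick in $\Gamma_m$, with letter $a$, it contributes the variance $\operatorname{Var}_{\Gamma_m}h(\cdot,a)$ taken at a uniform time. This event has probability at least $c\lambda_iP_i(a)$. Averaging over the two parities gives

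$$E\widetilde N(h)^2\ge cK\sum_{m,a}\operatorname{Var}_{\Gamma_m}h(\cdot,a).$$

The variance on a cell controls the variances on its two bins and the squared difference of their means. The bin means vanish after time $t$, so each is a sum of at most $4t+1$ such differences. Cauchy–Schwarz gives the claim. □

Define the informed and uninformed linear prediction errors

$$e(t)=\min_{h\in\mathcal L_t}E|\widetilde u(t)-\widetilde N(h)|^2,\qquad \bar e(t)=\min_{h\in\mathcal L_t}E|u(t)-N^\circ(h)|^2.$$

By Lemma 2, the minimizers $h_t,\bar h_t$ exist, have norm at most $C(1+t)$, and depend continuously on $t$. We have $e(t)\le\bar e(t)\le CK$, and $\bar e$ is nonincreasing by stationarity. Each coordinate of the residual

$$r_t=\widetilde u(t)-\widetilde N(h_t)$$

is orthogonal to all functions of $X$ and to all $N(h)$ with $h\in\mathcal L_t$.

**LEMMA 3.** *For $0\le t\le T$,*

$$E\big|E[r_T\mid\mathcal F_{T-t}]\big|^2\ \le\ \bar e(t)-e(t)\ \le\ CK\Lambda(1+t)^{-1/2}.$$

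PROOF. Let $s\le s'$. Restart the clocks at time $s'-s$ and re-index each $X_i$ at its current position. The restarted system has the law of the original one. In it, $r_{s'}-E[r_{s'}\mid\mathcal F_{s'-s}]$ has the form $\widetilde u(s)-\widetilde N(h)$ with $h\in\mathcal L_s$. Therefore

$$e(s')\ge e(s)+E\big|E[r_{s'}\mid\mathcal F_{s'-s}]\big|^2.$$

So $e$ is nondecreasing. The first inequality follows because $e(T)\le\bar e(T)\le\bar e(t)$.

The second inequality is trivial for $t<\log K$, so let $t\ge\log K$.

*Step 1: the influence of $X$ on the mean is nearly low-dimensional.* Given $X$, the centered intensity of the letter $a$ at time $z$ is

$$\mu(z,a)=\sum_i\lambda_i\sum_{n\ge0}e^{-\lambda_iz}\frac{(\lambda_iz)^n}{n!}\big(\mathbf 1[x_i(n+1)=a]-P_i(a)\big).$$

This is entire in $z$, and independence gives $\|\mu(z,a)\|_2\le\sqrt K e^{|z|-\operatorname{Re}z}$.

Let $\tau=\sqrt{(\log K)/t}\le1$. In the ellipse $|z|+|z-t|\le t\cosh\tau$ we have $|z|-\operatorname{Re}z\le t\tau^2=\log K$. Bernstein's bound [16, Theorem 8.1] says that an analytic function bounded by $1$ in this ellipse has $j$-th Chebyshev coefficient on $[0,t]$ at most $2e^{-j\tau}$. It extends to $L^2$-valued functions by duality.

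Truncating at degree $\lceil20\sqrt{t\log K}\rceil$ therefore leaves an $L^2$ error of at most $CK^{-18}$, uniformly on $[0,t]$. Collect the retained coefficients, for all letters, in a vector $\eta\in\mathbb R^d$, where $d\le C\sqrt{t\log K}$. It is a function of $X$. The bound on $\mu$ for real $z\ge 0$ gives $E|\eta|^2\le4Kd$.

For $s\le t$ we have $u(s)-N^\circ(h_s)=r_s+\beta(s)$, where

$$\beta(s)=\sum_a\xi(a)\mu(s,a)-\sum_a\int_0^sh_s(z,a)\mu(z,a)\,dz=B(s)\eta+\beta'(s).$$

Here $B(s)$ is a deterministic matrix of norm at most $K^2$, and $\|\beta'(s)\|_2\le K^{-17}$.

*Step 2: estimate $\eta$ linearly.* Consider the observable process

$$Y(s)=N(\xi\mathbf 1_{(0,s]})-\int_0^sN^\circ(h_z)\,dz=\nu(s)+\int_0^s\beta(z)\,dz.$$

Here $\nu(s)=M(s)+\int_0^sr_z\,dz$, and $M(s)=N(\xi\mathbf 1_{(0,s]})-\int_0^su(z)\,dz$ is a martingale with covariance $KsI$.

The variable $\nu(s)=\widetilde Y(s)$ has the form $\widetilde N(h)$ with $h\in\mathcal L_s$. It is therefore orthogonal to functions of $X$, to later increments of $M$, and to $r_z$ for $z\ge s$. Thus $\nu$ has orthogonal increments. On a short interval of length $\delta$ their covariance is $K\delta I+o(\delta)$, uniformly in the interval. By additivity it equals $K\delta I$.

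Put

$$V_s=d^{-1}I+\int_0^sB^\top B\,dz,\qquad\hat\eta_s=V_s^{-1}\int_0^sB^\top dY.$$

The predictor $N^\circ(h_s)+B(s)\hat\eta_s$ is admissible in the definition of $\bar e(s)$. Its error is

$$r_s+B(s)V_s^{-1}\Big(\eta/d-\int_0^sB^\top d\nu\Big)+\beta''(s),$$

where $\beta''(s)$ is a function of $X$ with $L^2$ norm at most $K^{-10}$. The vector in parentheses has second-moment matrix at most $4KV_s$, and $r_s$ is orthogonal to the other two terms. Hence

$$\bar e(t)-e(t)\le\bar e(s)-e(s)\le8K\operatorname{tr}\big(B(s)V_s^{-1}B(s)^\top\big)+1.$$

The trace is the derivative of $\log\det V_s$. Its integral over $[0,t]$ is at most $d\log(1+dtK^4)\le Cd\log K$. Averaging over $s\in[0,t]$ proves the lemma. □

### 5.2 Exchanging equal events

If two processes exchange the times of equal letters, and each keeps its own order, then $(X,N)$ does not change. We use this symmetry to show that certain variables are almost invisible to an observer of $(X,N)$.

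Fix a cell $\Gamma$, and let $\ell_i$ be the number of ticks of $i$ in it. Let $\mathcal O_i$ be generated by $X_i$, $\ell_i$ and the ticks of $i$ outside $\Gamma$. It determines the letters of all ticks of $i$. Given $\mathcal O_i$, the times in $\Gamma$ form an ordered uniform sample.

**DEFINITION 3 (LOCAL FAMILY).** *A family $(g_i)_{i\le k}$ is local to $\Gamma$, with size $A$, if each $g_i$ is a function of $X_i$ and clock $i$, and there are constants $\kappa_i\ge 0$ with*

$$E[g_i\mid\mathcal O_i]=0,\qquad E[g_i^2\mid\ell_i]\le\kappa_i\ell_i^2,\qquad\sum_i\lambda_i\kappa_i\le A.$$

*Its mean field is the kernel $\rho$ defined by $\langle\rho,h\rangle=\sum_iE[g_iN_i(h)]$.*

The variable $N_i(h)$ is $\mathcal O_i$-measurable if $h$ vanishes on $\Gamma$ or is the indicator of $\Gamma\times\{a\}$. Together with Cauchy–Schwarz, this gives

$$\rho=0\text{ outside }\Gamma,\qquad\int_\Gamma\rho(t,a)\,dt=0\ \text{ for each }a,\qquad\|\rho\|^2\le CKA.\tag{4}$$

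**LEMMA 4 (EXCHANGE).** *Take at most $K$ disjoint cells. For each such $\Gamma$, let $(g_{i,\Gamma})_i$ be local to $\Gamma$, with size $A_\Gamma$ and mean field zero. Then*

$$E\Big|E\Big[\sum_{i,\Gamma}g_{i,\Gamma}\,\Big|\,X,N\Big]\Big|^2\le\frac CK\sum_\Gamma A_\Gamma.$$

PROOF. Let $F$ be a function of $(X,N)$ with $EF^2=1$. Toss independent fair coins $\chi_i\in\{0,1\}$. It suffices to bound

$$E\Big[F\sum g_{i,\Gamma}\Big]=2E\Big[F\sum\chi_ig_{i,\Gamma}\Big].$$

*Step 1: pools of partners.* Call process $j$ available for $(\Gamma,a)$ if $\chi_j=0$ and $j$ has exactly one tick in $\Gamma$, with letter $a$. This has probability at least $\lambda_jP_j(a)/7$.

Put $n=\lfloor Kp/20\rfloor$. Call $\Gamma$ good if at least $n$ processes are available for each letter. In that case, let the first $n$ form the pool of that letter. By Chernoff's bound, a cell is bad with probability at most $Ce^{-cK}$, even if any one process is left out.

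Discard the terms for which $\Gamma$ is bad or $\ell_i>n$. For fixed $\Gamma$, the $g_{i,\Gamma}$ are independent and centered given the coins and all the $\mathcal O_j$. The discarded terms of that cell therefore have total second moment at most $Ce^{-cK}A_\Gamma$. Their sum over at most $K$ cells is negligible.

Let $\mathcal H$ be generated by $X$, the coins, the clocks with $\chi_i=1$, and, for the other clocks, the counts in the chosen cells and the ticks outside them. Given $\mathcal H$, the pool times are independent and uniform in their cells.

*Step 2: the exchange.* Fix a remaining term $g=g_{i,\Gamma}$ with $\chi_i=1$. Let $\mathbf t=(t_1<\dots<t_\ell)$ be the times of $i$ in $\Gamma$, and let $a_1,\dots,a_\ell$ be their letters. With $\mathcal O_i$ fixed, regard $g$ as a function of $\mathbf t$. Equip $\Gamma^\ell$ with the uniform probability measure, and put

$$\omega(\mathbf s)=\ell!\,\mathbf 1[s_1<\dots<s_\ell],\qquad\Psi_i(\mathbf s)=g(\mathbf t)+\omega(\mathbf s)\big(g(\mathbf s)-g(\mathbf t)\big).$$

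Since $\int\omega=1$ and $\int\omega g=0$, we have $\int\Psi_i=0$.

Let $J$ be a tuple of distinct pool members with letters $a_1,\dots,a_\ell$, and let $\mathbf s_J$ be their times. Given everything else, $(\mathbf t,\mathbf s_J)$ has density $\omega(\mathbf t)$. When both tuples are increasing, exchanging them leaves $F$ unchanged. By antisymmetry, $F\omega(\mathbf s_J)(g(\mathbf s_J)-g(\mathbf t))$ has conditional mean zero.

In $E[Fg]$ we may therefore replace $g$ by the average of $\Psi_i(\mathbf s_J)$ over $J$. Let $Z_\Gamma$ be the sum of these averages over the remaining $i$. Given $\mathcal H$, the $Z_\Gamma$ are centered and independent. By Cauchy–Schwarz, it remains to prove $EZ_\Gamma^2\le CA_\Gamma/K$.

The formula for $\Psi_i$ involves only process $i$, so we use it for every $i$, with $\Psi_i=0$ when $\ell_i=0$. We have

$$\|\Psi_i\|^2\le2\,\ell_i!\,\big(E[g^2\mid\mathcal O_i]+g^2\big),\qquad \Pr(\ell_i=\ell)\le\frac{(\lambda_i/2)^\ell}{\ell!}.$$

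Consequently

$$\sum_iE\big[\ell_i^4\|\Psi_i\|^2\big]\le4\sum_i\lambda_i\kappa_i\sum_{\ell\ge1}\ell^62^{-\ell}\le CA_\Gamma.\tag{5}$$

Write $\Psi_i(\mathbf s)=\sum_j\Psi_{i,j}(s_j)+\Psi_i^*(\mathbf s)$, where $\Psi_{i,j}$ is the integral of $\Psi_i$ over all variables except $s_j$. This decomposition is orthogonal.

*Step 3: the linear part.* Put $\psi_i(s,a)=\sum_{j:a_j=a}\Psi_{i,j}(s)$, so that $\|\psi_i\|^2\le\ell_i\|\Psi_i\|^2$. For a good cell, the linear part of $Z_\Gamma$ is

$$\frac1n\sum_a\ \sum_{s\in\text{pool of }a}\psi(s,a),\qquad\psi=\sum_i\chi_i\mathbf 1[\ell_i\le n]\,\psi_i.$$

Its second moment is at most $E\|\psi\|^2/n$.

For a kernel $h$ supported in $\Gamma$, the inner product of $\psi_i$ with $h$ under the uniform measure is

$$\int\Psi_i(\mathbf s)\sum_jh(s_j,a_j)=E[gN_i(h)\mid\mathcal O_i]+g\cdot(\text{an }\mathcal O_i\text{-measurable factor}).$$

Its expectation is $E[gN_i(h)]$. Since the mean field is zero, $\sum_iE\psi_i=0$. The summands of $\psi$ are independent, so Cauchy–Schwarz and (5) give

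$$E\|\psi\|^2\le\Big(1+\sum_i\Pr(\ell_i>n)\Big)\sum_iE\|\psi_i\|^2\le CA_\Gamma.$$

*Step 4: the remainder.* Given $\mathcal H$, the variables $\Psi_i^*(\mathbf s_J)$ and $\Psi_i^*(\mathbf s_{J'})$ are orthogonal unless $J$ and $J'$ share at least two members. The proportion of such pairs is at most $\ell_i^4/n^2$. So the average of $\Psi_i^*(\mathbf s_J)$ has conditional $L^2$ norm at most $\zeta_i/n$, where $\zeta_i=\ell_i^2\|\Psi_i\|$.

The $\zeta_i$ are independent, and $\Pr(\zeta_i\ne0)\le\lambda_i$. Hence

$$E\Big(\sum_i\zeta_i\Big)^2\le\sum_iE\zeta_i^2+\Big(\sum_i\sqrt{\lambda_iE\zeta_i^2}\Big)^2\le CKA_\Gamma.$$

Altogether $EZ_\Gamma^2\le CA_\Gamma(1/n+K/n^2)\le CA_\Gamma/K$. □

### 5.3 Analysis under arbitrary prediction

We now cut the linear residual into local families. Its orthogonality to linear statistics will allow us to remove their mean fields.

**LEMMA 5.** $E|E[r_T\mid\mathcal G]|^2\le C\Lambda T^{3/2}$.

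PROOF. We work with one coordinate, and write $r,\xi,h$ for that coordinate of $r_T,\xi,h_T$.

*Step 1: an integral representation.* Let $Q_i(t,n)$ be the expectation of

$$\lambda_i\xi\big(x_i(n_i(T)+1)\big)-N_i(h\mathbf 1_{(t,T]})$$

given $X_i$ and $n_i(t)=n$. Put $\Phi_i(t,n)=Q_i(t,n+1)-Q_i(t,n)-h(t,x_i(n+1))$.

The Clark–Ocone formula [13] represents a centered square-integrable function of a Poisson process as a compensated integral. The integrand at $t$ is the conditional expectation, given the past, of the effect of adding a point at $t$. Applied given $X$, it yields

$$r=\sum_i\int_0^T\phi_i(t)\,(dn_i(t)-\lambda_i\,dt),\qquad\phi_i(t)=\Phi_i(t,n_i(t-)).$$

For fixed $t$, the sequence $\Phi_i(t,n)$ is stationary in $n$. Thus $\sigma_i(t)^2=E[\phi_i(t)^2\mid\text{clock }i]$ is deterministic. By Lemma 3,

$$\sum_i\lambda_i\int_0^{T-s}\sigma_i(t)^2\,dt\le CK\Lambda(1+s)^{-1/2}\qquad(0\le s\le T).$$

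Summing over dyadic ranges of $1+T-t$ gives

$$\sum_i\lambda_i\int_0^T\sigma_i(t)^2(1+T-t)^{3/4}dt\le CK\Lambda T^{1/4}.$$

Since $\int_0^T(1+T-t)^{-3/4}dt\le CT^{1/4}$, Cauchy–Schwarz yields

$$\sum_i\lambda_i\Big(\int_0^T\sigma_i\Big)^2\le CK\Lambda T^{1/2}.\tag{6}$$

*Step 2: localization.* Let $v_i(t)=\int_0^t\phi_i$. For $0\le m<4T$, define

$$w_{i,m}=\big(\phi_i+4v_i(\tfrac m4)\big)\mathbf 1_{b_m}-4v_i(\tfrac{m+1}4)\mathbf 1_{b_{m+1}},\qquad g_{i,m}=\int w_{i,m}\,dn_i.$$

Each $w_{i,m}$ is predictable and satisfies $\int w_{i,m}\,dt=0$. The sum over $m$ telescopes:

$$\sum_{i,m}g_{i,m}=r-4\sum_iv_i(T)\int_{b_{4T}}(dn_i-\lambda_i\,dt).\tag{7}$$

The last term has conditional mean zero given $\mathcal F_T$.

We check that $(g_{i,m})_i$ is local to $\Gamma_m$. Let $G(\ell)$ be a bounded function of a count $\ell$, of $X_i$, and of the ticks of $i$ before $\Gamma_m$. Mecke's formula [13] turns an expected sum over ticks into $\lambda_i$ times an integral over an added tick. Adding a tick at $t$ does not change $w_{i,m}(t)$. Therefore

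$$E[G(\ell_i)g_{i,m}]=\lambda_iE\Big[G(\ell_i+1)\int w_{i,m}\,dt\Big]=0.$$

The ticks after $\Gamma_m$ are independent of all these variables, so $E[g_{i,m}\mid\mathcal O_i]=0$.

Minkowski's inequality gives $E[v_i(t)^2\mid\text{clock }i]\le(\int_0^T\sigma_i)^2$. By Cauchy–Schwarz over the ticks,

$$E[g_{i,m}^2\mid\ell_i]\le C\ell_i^2\Big(\int_{b_m}\sigma_i^2+\Big(\int_0^T\sigma_i\Big)^2\Big).$$

So the families are local. By (6), their sizes satisfy $\sum_mA_m\le CK\Lambda T^{3/2}$.

*Step 3: removing the mean fields.* Let $\rho_m$ be the mean field of $(g_{i,m})_i$. The residual $r$ is orthogonal to $N(h')$ for every $h'\in\mathcal L_T$. By (7) and the independence of the processes, $\sum_m\rho_m=0$ on $(0,T]$. That is, $\rho_0=0$ on $b_0$, and $\rho_{m-1}+\rho_m=0$ on $b_m$ for $1\le m<4T$. Induction using (4) gives

$$\int_{b_m}\rho_{m-1}(t,a)\,dt=0\qquad(a\in\Sigma,\ 1\le m\le4T).\tag{8}$$

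Let $z_a=\sum_i\lambda_ie^{-\lambda_i/4}P_i(a)\ge cK$. For $1\le m\le4T$, put $\gamma_{i,m}=\rho_{m-1}(t,a)/z_a$ if process $i$ has exactly one tick in $b_m$, at time $t$ and with letter $a$. Otherwise put $\gamma_{i,m}=0$. Also let $\gamma_{i,0}=0$.

By (8) and (4), the family $(\gamma_{i,m})_i$ is local to each cell containing $b_m$, with size $CA_{m-1}$. By the choice of $z_a$, its mean field is $\rho_{m-1}\mathbf 1_{b_m}$. Hence the families

$$g'_{i,m}=g_{i,m}+\gamma_{i,m}-\gamma_{i,m+1}$$

are local to $\Gamma_m$, have mean field zero, and have total size at most $CK\Lambda T^{3/2}$.

Their sum differs from (7) by $\sum_i\gamma_{i,4T}$, which has conditional mean zero given $\mathcal F_T$. So $E[r\mid\mathcal G]=E[\sum_{i,m}g'_{i,m}\mid\mathcal G]$. Applying Lemma 4 to the even and to the odd cells finishes the proof. □

We return to the original sequence. Let $D=\lceil6\varepsilon^{-3/2}\rceil$ and $m_t=E[y_t\mid X,S^{t-1}]$.

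**THEOREM 1 (LINEAR PREDICTION).** *For every $(p,\varepsilon)$-mixture with $\varepsilon\le\varepsilon_0(p)$, there is an affine function $G_t$ of $y_{t-1},\dots,y_{t-D}$ such that*

$$E|m_t-G_t|^2\le C\Delta\qquad\text{for all }t>D.$$

*Its coefficients do not depend on $t$, and their absolute values sum to at most $C\varepsilon^{-3/4}$.*

PROOF. Extend the identifiers and the mixture to nonpositive steps. Take an independent Poisson process of rate $K$ on $(0,T]$, with $n$ points. Attach these points, in order, to the steps $t-n,\dots,t-1$. Re-index each $X_i$ at its position just before step $t-n$.

By stationarity, the re-indexed sequences have the law of $X$ and are independent of the identifiers and the points. We thus obtain the model of Subsection 5.1 on $(0,T]$, with $u(T)=KU_t$. Since $D\ge3KT$, we have $\Pr(n>D)\le e^{-cK}$.

The earlier identifiers $W_{t-n-1},W_{t-n-2},\dots$ are independent of this model. Adding them to $\mathcal G$ therefore does not improve the prediction of $U_t$. On the event $n\le D$, the enlarged $\sigma$-field determines the original $X$ and $S^{t-1}$. Also, $u(T)-r_T$ is $\mathcal G$-measurable. Hence

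$$E|U_t-m_t|^2\ge K^{-2}\big(e(T)-E|E[r_T\mid\mathcal G]|^2\big)-Ce^{-cK}.$$

Let $G_t$ be the average of $K^{-1}N^\circ(\bar h_T)\mathbf 1[n\le D]$ over the auxiliary Poisson process. It is a constant plus a sum of functions of the single letters $S_{t-1},\dots,S_{t-D}$. Every function of a letter is affine in $\xi$, so $G_t$ has the required form. Its coefficients have absolute sum at most $C\sqrt T\|\bar h_T\|\le CT^{3/2}$. By Jensen's inequality,

$$E|U_t-G_t|^2\le K^{-2}\bar e(T)+Ce^{-cK}.$$

Since $m_t=E[U_t\mid X,S^{t-1}]$, the difference of the two left-hand sides is $E|m_t-G_t|^2$. Lemmas 3 and 5 bound it by

$$CK^{-2}\Lambda\big(KT^{-1/2}+T^{3/2}\big)+Ce^{-cK}\le C\Lambda K^{-5/4}=C\Delta.\qquad\square$$

### 5.4 Entropy and separability

**THEOREM 2 (ENTROPY WITH SHARED EVENTS).** *For every $(p,\varepsilon)$-mixture with $\varepsilon\le\varepsilon_0(p)$, and with $f$ given by (2),*

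$$H(\mathfrak P)=H(P)+\frac1{4\pi}\int_{-\pi}^{\pi}\log\det f(\theta)\,d\theta+O\big(\varepsilon^{5/4}\log^{3/2}(1/\varepsilon)\big).$$

PROOF. Let $m_t'=E[y_t\mid S^{t-1}]$, and let $\hat y_t$ be the best affine predictor of $y_t$ from $y_1,\dots,y_{t-1}$. The variables $\hat y_t,m_t',m_t$ are projections of $y_t$ on increasing subspaces. For $t>D$, Theorem 1 gives

$$E|\hat y_t|^2\le E|m_t'|^2\le E|m_t|^2\le E|\hat y_t|^2+C\Delta.\tag{9}$$

As $t\to\infty$, the matrix $I-E[\hat y_t\hat y_t^\top]$ converges to the covariance $V$ of the linear prediction error from the infinite past. By Lemma 1 and (9),

$$H(\mathfrak P)=H(P)-\tfrac12\operatorname{tr}(I-V)+O(\Delta).$$

By (3), the positive semidefinite matrix $I-V$ has trace $O(\varepsilon)$. So $V$ is nonsingular, and $\log\det V=-\operatorname{tr}(I-V)+O(\varepsilon^2)$. For a stationary vector process with nonsingular $V$, the theorem of Wiener and Masani [17] states that

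$$\log\det V=\frac1{2\pi}\int_{-\pi}^\pi\log\det f(\theta)\,d\theta.$$

Substituting this proves the theorem. □

**EXAMPLE 1.** Mix $k$ copies of the symmetric binary Markov chain with $R_i(m)=\varrho^m$, where $-1\le\varrho<1$, at equal rates. With $\alpha=1/k$ and $\beta=1-\alpha$, formula (2) becomes

$$f(\theta)=\frac{1+\beta^2-\varrho^2\alpha^2-2\beta\cos\theta}{|1-(\beta+\varrho\alpha)e^{\mathrm i\theta}|^2}.$$

Evaluating the integral gives

$$H(\mathfrak P)=\log2-\frac{1-\sqrt{1-\varrho^2}}{2k}+O(k^{-5/4}\log^{3/2}k).$$

The case $\varrho=-1$ is the process $x$ of the introduction. For the process $x'$ we have $f=1$, and only the error term remains.

**THEOREM 3 (LIMIT ON DECOMPOSITION).** *For every $(p,\varepsilon)$-mixture with $\varepsilon\le\varepsilon_0(p)$, and every $n$,*

$$I(X;S^n)\le Cn\Delta+C\varepsilon^{-3/2}.$$

*In particular, if the mixture is separable, then $\bar H\le C\varepsilon^{5/4}\log^{3/2}(1/\varepsilon)$.*

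PROOF. By the chain rule,

$$I(X;S^n)=\sum_{t\le n}\big(H(S_t\mid S^{t-1})-H(S_t\mid X,S^{t-1})\big).$$

Each of the first $D$ terms is at most $\log q$. Each later term is $O(\Delta)$ by Lemma 1 and (9). □

The lower bound on event frequencies cannot be omitted. A process of rate $\varepsilon$ that writes fair bits on two private events already gives $\iota\ge\varepsilon\log2$.

## 6. ALGORITHMS

Theorem 1 suggests compressing the mixture by linear regression, without decomposing it. Let $\mathbf e_t\in\mathbb R^\Sigma$ be the indicator vector of $S_t$. Let $\mathcal K$ be the set of distributions on $\Sigma$ whose entries are all at least $p/2$.

**Algorithm 1.** *Input: $S^n$, $p$, $\varepsilon$.*

1. Encode the first $\min(n,D)$ events with the uniform distribution.
2. For $t=D+1,\dots,n$:
   - Form $z_t=(1,\mathbf e_{t-1},\dots,\mathbf e_{t-D})$.
   - Compute $\hat Q_t=\big(\sum_{D<s<t}\mathbf e_sz_s^\top\big)\big(I+\sum_{D<s\le t}z_sz_s^\top\big)^{-1}z_t$.
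   - Let $Q_t$ be the Euclidean projection of $\hat Q_t$ onto $\mathcal K$.
   - Encode $S_t$ arithmetically with the distribution $Q_t$.

With rank-one updates of the inverse, this takes $O(\varepsilon^{-3})$ arithmetic operations per event.

**THEOREM 4 (UNIVERSAL COMPRESSION).** *For every $(p,\varepsilon)$-mixture with $\varepsilon\le\varepsilon_0(p)$, and every $n\ge1$, the expected code length of Algorithm 1 in nats is at most*

$$H(S^n\mid X)+Cn\Delta+C\varepsilon^{-3/2}\log(n+1).$$

PROOF. Let $P^*_t$ be the law of $S_t$ given $(X,S^{t-1})$. By Theorem 1, there is a matrix $\Theta$ with squared Frobenius norm $O(\varepsilon^{-3/2})$ such that $E|P^*_t-\Theta z_t|^2\le C\Delta$ for $t>D$.

Each coordinate of $\hat Q_t$ is the forecaster of [15]. For outcomes in $[-1,1]$, its cumulative squared loss exceeds that of any linear rule $w$ by at most $|w|^2+\log\det(I+\sum_tz_tz_t^\top)$. Apply this to each row of $\Theta$, take expectations, and subtract $\sum_tE|\mathbf e_t-P^*_t|^2$. We obtain

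$$\sum_{D<t\le n}E|P^*_t-\hat Q_t|^2\le Cn\Delta+CD\log(n+1).$$

Projection onto $\mathcal K$ is a contraction, so

$$|P^*_t-Q_t|\le|P^*_t-\hat Q_t|+\operatorname{dist}(P^*_t,\mathcal K).$$

The last term vanishes unless $|m_t|\ge c$. By (3), its second moment is $O(\varepsilon^2)$.

Finally, the relative entropy of $P^*_t$ with respect to $Q_t$ is at most $(2/p)|P^*_t-Q_t|^2$. Summing over $t$ and adding the cost of step 1 proves the theorem. □

## 7. SYNTHETIC MIXTURES THAT ATTAIN THE BOUNDS

In this section $\Sigma=\{-1,+1\}$, all $\alpha_i=1/k$, and every process has uniform letter distribution. The mixtures are therefore $(\frac12,\frac1k)$-mixtures.

### 7.1 Recovering the subsequences

Most processes will simply alternate, which creates very little noise at low frequencies. About $k^{1/4}$ processes will use these frequencies, each at a rate of about $k^{-1/2}$ bits per letter.

**THEOREM 5 (SEPARABLE MIXTURES).** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $k$, some mixture of this kind has ergodic components and satisfies*

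$$\bar H\ge c_\eta k^{-5/4},\qquad\iota\ge(1-\eta)\bar H.$$

*Moreover, for all large $n$, the first $\lfloor n/k\rfloor$ letters of each process can be estimated from $S^n$ with expected edit distance at most $\eta n/k$.*

PROOF. Let $A$ be a large integer depending on $\eta$. Implied constants below are absolute. Put

$$L=2\lceil\sqrt k/2\rceil,\qquad M=\lfloor\sqrt L/A^2\rfloor,\qquad\theta=\frac{2\pi AM}L,\qquad\omega_j=\frac{2\pi A(M+j)}L\quad(1\le j\le M).$$

Then $\theta<\omega_j\le2\theta$, $\ \theta\sqrt L\le2\pi/A$, and $\theta M\le2\pi/A^3$.

*The processes.* For $j\le M$ and a bit $b$, round $b\sin(\omega_jn)/(4\theta)$ to a nearest integer with the parity of $n$, for $0\le n\le AL$. The function has slope at most $1/2$, so consecutive rounded values differ by $\pm1$. They are the partial sums of a word of length $AL$ with total sum zero. For large $k$, the words for $b=0$ and $b=1$ are different.

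Process $j$ concatenates the words of independent fair bits, with a uniformly random offset. The other $k-M$ processes repeat the word $(+1,-1)$ with a random phase. All processes are stationary and ergodic, and

$$\bar H=\frac{M\log2}{kAL}\ge cA^{-3}k^{-5/4}.$$

*Reading one bit.* The decoder attaches to the events the times of an independent Poisson process of rate $k$. Each process then runs on an independent clock of rate $1$. Let $Y(t)$ be the running sum of the letters. Up to a constant, $Y(t)$ is the sum of the partial sums of the processes within their current words. For a window starting at $t_0$, compute

$$Z_j=\frac\theta L\int_{t_0}^{t_0+L}Y(t)e^{-\mathrm i\omega_jt}\,dt.$$

Since $\omega_jL\in2\pi\mathbb Z$, constants contribute nothing, and stationary terms contribute mean zero. There are four contributions to $Z_j$.

(a) Each alternating process has a partial sum with covariance $\frac14e^{-2|t-s|}$. Together they contribute a second moment of at most $k\theta^2/(4L)=O(A^{-2})$.

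(b) The rounding errors contribute at most $\theta M=O(A^{-3})$ in absolute value.

(c) Consider the sinusoid of a process $l\le M$ with $l\ne j$. Up to constant phases, it contributes two terms $\frac1{8L}\int\mathcal E(t)\,dt$, where

$$\mathcal E(t)=b_l(t)\exp\big(\pm\mathrm i\omega_ln_l(t)-\mathrm i\omega_jt\big)$$

and $b_l(t)$ is its current bit. With $z=e^{\pm\mathrm i\omega_l}-1-\mathrm i\omega_j$, we have

$$\mathcal E(t_0+L)-\mathcal E(t_0)=z\int\mathcal E\,dt+(e^{\pm\mathrm i\omega_l}-1)\int\mathcal E(t-)\,(dn_l-dt)+\mathcal R.$$

Here $|\mathcal R|$ is at most the number of word boundaries crossed, which has $L^2$ norm $O(1)$. The martingale term has norm at most $2\theta\sqrt L=O(1)$. Also,

$$|z|\ge|\omega_l-\omega_j|-2\theta^2\ge\pi A|l-j|/L.$$

So process $l$ contributes a term of $L^2$ norm $O(1/(A|l-j|))$. These terms are independent and centered. Their sum has second moment $O(A^{-2})$.

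(d) Process $j$ stays in one word throughout the window with probability at least $1-1/A$. On this event, its sinusoid contributes a number of modulus $b_j(t_0)/8$, up to an error of at most

$$\frac{\omega_j}4\sup_{t_0\le t\le t_0+L}\big|n_j(t)-n_j(t_0)-(t-t_0)\big|.$$

By Doob's inequality, this error has $L^2$ norm $O(1/A)$.

By Chebyshev's inequality, the test $|Z_j|>1/16$ returns $b_j(t_0)$ except with probability $O(1/A)$.

*Reading the subsequence.* Apply the test at $t_0=0,AL,2AL,\dots$. Between consecutive tests, process $j$ makes a Poisson number $V$ of ticks, with mean $AL$, and advances by some number $d$ of words. Its position within the word is uniform, so

$$E|d-1|=\frac{E|V-AL|}{AL}\le(AL)^{-1/2}.$$

Thus the decoded bit string is within $O(1/A)$ expected edits per bit of the true one. The sequence $S^n$ covers time $n/k+o(n)$. Replacing bits by words gives expected edit distance $O(n/(kA))+o(n)$. The alternating processes are known up to two edits. For each process, the decoder's randomness can be fixed by averaging.

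Listing the edits shows that the conditional entropy of the bits given $S^n$ is $O(A^{-1}\log A)+o(1)$ per bit. The bits influence $S^n$ only through $X$. Hence $\iota\ge(1-O(A^{-1}\log A))\bar H$. Taking $A$ large proves the theorem. □

### 7.2 Accuracy of the entropy formula

The same construction shows that no formula in the pair correlations can have a better error exponent than Theorem 2.

**THEOREM 6 (OPTIMAL ERROR EXPONENT).** *There is an absolute constant $c>0$ with the following property. For all large $k$, there are two mixtures of $k$ stationary binary processes, with equal rates and uniform letters, that have the same correlations $R_i(m)$ and whose entropy rates differ by at least $ck^{-5/4}$.*

PROOF. Let $\mathfrak P$ be the mixture of Theorem 5 with $\eta=1/2$. By the definition of $\iota$, we can choose $n\ge2$ such that

$$\frac{H(S^n\mid X)+k\log(n+1)}n\le H(\mathfrak P)-\frac\iota2.$$

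To form $\mathfrak P'$, replace the fair bits of each of the $M$ processes by an independent copy of

$$b(m)=\mathbf 1\Big[\Big(\sum_{j<n}\vartheta_j\tbinom mj\Big)\bmod1<\tfrac12\Big],\qquad m\in\mathbb Z,$$

where the $\vartheta_j$ are independent and uniform on $[0,1)$.

The shift in $m$ acts on $(\vartheta_j)$ by a unitriangular integer matrix. So does evaluation at $m=0,\dots,n-1$. Hence the bits are stationary, and any $n$ consecutive bits are independent and fair. Any two bits are also independent, by the uniformity of $\vartheta_0$ and $\vartheta_1$. It follows that the $R_i(m)$ are unchanged and that $H(S'^{\,n}\mid X')=H(S^n\mid X)$.

The first $m$ bits are determined by the position of $(\vartheta_j)$ relative to polynomially many hyperplanes in dimension $n$. They therefore take only polynomially many values, and the new processes have entropy rate zero.

Encode $m$ blocks of $n$ events of $\mathfrak P'$ as follows. First send the first $mn$ letters of every process, at cost $o(m)$. For each block, send the number of steps taken by each process, at cost at most $k\log(n+1)$. Then encode the block given the sequences re-indexed at its start. By stationarity, this last part has conditional entropy $H(S^n\mid X)$ per block. Therefore

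$$H(\mathfrak P')\le H(\mathfrak P)-\iota/2\le H(\mathfrak P)-ck^{-5/4}.\qquad\square$$

## 8. CONCLUSIONS AND FUTURE WORKS

We studied random mixtures of many stationary processes over shared events whose frequencies are bounded below. In this setting, compression and decomposition occur at different scales. The compression gain can be of order $\varepsilon$ per event. Up to $O(\Delta)$, it is determined by pair correlations and attained by a linear code. The information about the subsequences is at most $\varepsilon^{5/4+o(1)}$ per event, and this exponent is attained.

Three questions remain open. The upper and lower bounds differ by a factor $\log^{3/2}(1/\varepsilon)$. Our constants depend on $p$, so the results do not describe the transition to formula (1) as the alphabet grows with $k$. Finally, the entropy in Theorem 5 is carried by a small fraction of the processes, and we have not determined the threshold when all processes must have the same entropy rate.
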